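# Optimal Łojasiewicz Rates of Proximal Steps without Extrapolation for Consistent Least Squares on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how far the local rates stated for proximal dogleg opportunistic majorization (PDOM) can be improved by changing its step sizes and Hessian-based directions. The objective is a least-squares term plus the indicator of a set that is a $C^2$ manifold near a zero-residual solution. For this class, the largest Łojasiewicz exponent $\theta$ at which linear convergence can be guaranteed moves from $1/2$ to exactly $3/4$. For $\theta>3/4$, the optimal worst-case order of the iterate error is $k^{-2(1-\theta)/(4\theta-3)}$, with instance-dependent constants. The lower bound holds on a surface in $\mathbb R^3$. It allows any direction in the range of the Hessian, any step size and any averaging, but not extrapolation. Plain projected gradient steps attain it, in nonmonotone cycles whose length can be exponential in the dimension. Implicitly defined steps that all pass the majorization test of PDOM also attain it. With an arbitrarily small nonzero residual, the same surface shows that the classical sublinear rate cannot be improved.

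**Index Terms—** Kurdyka-Łojasiewicz exponent, lower bounds, majorization-minimization, projected gradient method.

## I. Introduction

Recovering a structured signal from linear measurements leads to the problem

$$\min_{x\in\mathbb R^n} f(x):=\underbrace{\tfrac12\|Ax-y\|^2}_{q(x)}+\iota_{\mathcal M}(x),\tag{1}$$

where $\iota_{\mathcal M}$ is the indicator of a closed set $\mathcal M$. The Hessian $Q=A^TA$ is typically singular. Examples include sparse recovery, matrix completion and robust principal component analysis (RPCA).

Zhou and Dai [1] proposed PDOM for the sum of a quadratic and a proximable term. It mixes the gradient and Newton directions of $q$, and checks majorization only at the new point so that longer steps can be accepted. Their Theorem 5 states linear convergence when the Łojasiewicz exponent is $\theta=1/2$, and for $\theta>1/2$ the rate

$$\|x^k-x^\star\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big).\tag{2}$$

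The proximal gradient (PG) method with a short fixed step has these same rates. We determine how much long steps and Newton-type directions can add.

### A. Brief Discussions of the Literature

Rate (2) comes from the Kurdyka-Łojasiewicz (KL) analysis of descent methods [2], [3]. Noll and Rondepierre [4] obtained rates of this type for alternating projections between sets that meet tangentially.

The closest precedent for our lower bound is the case study of Bauschke, Dao, Noll and Phan [5]. For the horizontal axis and the epigraph of a multiple of $|\xi|^\kappa$, they found order $k^{-1/(2\kappa-2)}$ for alternating projections. Douglas–Rachford splitting is linear when $\kappa=2$ and has order $k^{-1/(\kappa-2)}$ when $\kappa>2$. That example does not constrain arbitrary step sizes, since one very long step nearly solves it. We add a direction of opposite curvature, which bounds the multiplier of every projection.

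The closest precedent for our upper bound is due to Davis, Drusvyatskiy and Jiang [6]; see also [7]. Under fourth-order growth and a constant-rank condition, they reach accuracy $\epsilon$ with $O(\log^2(1/\epsilon))$ short and long gradient steps. For (1), we obtain a linear rate from the KL inequality with exponent $3/4$, and we treat all larger exponents. The solution set may be singular, and the eigenvalues of the restricted Hessian may vanish at many different speeds.

Two ingredients are borrowed. Nested schedules of short and long steps appear in Kelner et al. [8], for sums of non-interacting strongly convex functions. Regularization proportional to the residual is standard for the Levenberg–Marquardt (LM) method [9], which has also been analyzed under Hölder and Łojasiewicz conditions [10].

The silver rate and its optimality [11], [12] concern dimension-free bounds for predetermined steps on convex functions. Here the instance is fixed and nonconvex, and the steps may depend on it arbitrarily.

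### B. Contributions

1. We prove lower bounds for a class of iterations containing PG, PDOM and ADMM with arbitrary step sizes. With zero residual and $\theta>3/4$, the error can be forced to be $\Omega(k^{-2(1-\theta)/(4\theta-3)})$. With nonzero residual, (2) cannot be improved. Extrapolated methods such as [13] lie outside this class.

2. Near a zero-residual point at which $\mathcal M$ is a $C^2$ manifold, a bounded number of projected gradient steps reproduces an LM step up to a small relative error. This number depends on the dimension but not on the conditioning.

3. Under the same assumptions, projected gradient steps converge superlinearly for $\theta<3/4$, linearly for $\theta=3/4$, and at the optimal order for $\theta>3/4$. The Newton direction is therefore not needed for the optimal order.

4. The optimal order is also compatible with the majorization test, if implicit directions are allowed. PDOM with its prescribed base step does not attain it.

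### C. Notations

Matrix norms are operator norms, and $\operatorname{Proj}_{\mathcal M}$ is the set-valued Euclidean projection. After rescaling $f$, we assume $\|A\|\le1$. Where $\mathcal M$ is a manifold, $P_x$ is the orthogonal projector onto its tangent space at $x$, and

$$r(x)=Ax-y,\quad J(x)=AP_x,\quad H(x)=J(x)^TJ(x),\quad g(x)=J(x)^Tr(x).$$

At such points $\operatorname{dist}(0,\partial f(x))=\|g(x)\|$. For $a>0$, put

$$v_a(x)=(H(x)+aI)^{-1}g(x).$$

Thus $-v_a(x)$ is the LM step with parameter $a$.

## II. Preliminaries

*Definition 1:* The function $f$ has KL exponent $\theta\in(0,1)$ at $\bar x$ if, for some $c>0$,

$$\operatorname{dist}(0,\partial f(x))\ge c\,(f(x)-f(\bar x))^\theta$$

whenever $x$ is close to $\bar x$ and $f(x)-f(\bar x)$ is positive and small.

*Assumption 1:* The point $\bar x\in\mathcal M$ satisfies $A\bar x=y$, and $\mathcal M$ is a $C^2$ embedded manifold near $\bar x$.

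Under this assumption, put $N=\min\{\dim\mathcal M,\operatorname{rank}A\}$. Fix $\Gamma$ so large that all $z,z'\in\mathcal M$ within $2/\Gamma$ of $\bar x$ are manifold points and satisfy

$$\|P_{z'}-P_z\|\le\Gamma\|z'-z\|,\qquad \|(I-P_z)(z'-z)\|\le\Gamma\|z'-z\|^2.\tag{3}$$

*Definition 2:* A *range sequence* is a sequence with $x^0\in\mathcal M$ and

$$x^{k+1}\in\operatorname{Proj}_{\mathcal M}(z^k+p^k),\quad z^k\in\operatorname{conv}\{0,x^0,\dots,x^k\},\quad p^k\in\operatorname{range}Q.$$

The choices may use complete knowledge of the instance, and the objective need not decrease.

### A. PDOM as a Range Sequence

For a direction $p$ with $\langle\nabla q(x),p\rangle<0$, the surrogate of [1] is

$$m_p(z;x)=q(x)+\frac{\|z-x-p\|^2-\|p\|^2}{2\tau_p},\qquad \tau_p=-\frac{\|p\|^2}{\langle\nabla q(x),p\rangle}.$$

Given $\gamma\in(0,1]$, the candidate and its majorization test are

$$x^+\in\operatorname{Proj}_{\mathcal M}(x+\gamma p),\qquad q(x^+)\le m_p(x^+;x).\tag{4}$$

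PDOM uses $p=-(2-\alpha)\tau\nabla q(x)+(\alpha-1)p_N$, where $\alpha\in[1,2]$ and $0<\tau\le1/\|Q\|$. It replaces the candidate by a PG step when that is better, so $f$ never increases.

For singular $Q$, the Newton direction needs a regularization $\mu>0$. We allow both natural versions,

$$p_N=-(Q+\mu I)^{-1}\nabla q(x)\quad\text{and}\quad p_N=(Q+\mu I)^{-1}A^Ty-x,\tag{5}$$

and leave the objective unchanged. Both generate range sequences, even if $\tau$ is arbitrary and varies with $k$.

ADMM applied to the splitting $q+\iota_{\mathcal M}$ also generates range sequences. Its projection is taken at $x^k-t\nabla q(u^{k+1})$, where $u^{k+1}$ solves its quadratic subproblem.

## III. The Lower Bounds and Matching Convergence Analysis

### A. A surface that limits every step

For $\kappa\ge2$ and $\sigma\in[0,1/4]$, consider

$$\mathcal M=\{x\in\mathbb R^3:x_3=|1-x_1|^\kappa-x_2^2\},\qquad q(x)=\tfrac12x_2^2+\tfrac12(x_3+\sigma)^2.\tag{6}$$

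The surface is $C^2$. It is the graph of a polynomial when $\kappa$ is an even integer.

*Theorem 1:* Instance (6) has the unique minimizer $x^\star=(1,0,0)$, with residual norm $\sigma$. Its smallest KL exponent there is $\theta=1-\frac1{2\kappa}$ if $\sigma=0$, and $\theta=1-\frac1\kappa$ if $\sigma>0$. Fix $x^0\in\mathcal M$ with $0<x_1^0<1$. There is $c>0$ such that every range sequence from $x^0$ satisfies the following for all $k\ge1$.

1. If $\sigma=0$ and $\theta=3/4$, then $\|x^k-x^\star\|\ge c\,2^{-k}$.
2. If $\sigma=0$ and $\theta>3/4$, then
$$\|x^k-x^\star\|\ge c\,k^{-\frac{2(1-\theta)}{4\theta-3}},\qquad f(x^k)\ge c\,k^{-\frac2{4\theta-3}}.$$
3. If $\sigma>0$ and $\theta>1/2$, then
$$\|x^k-x^\star\|\ge c\,k^{-\frac{1-\theta}{2\theta-1}},\qquad f(x^k)-f(x^\star)\ge c\,k^{-\frac1{2\theta-1}}.$$

*Proof:* See Appendix B. ∎

With its prescribed base step, PDOM does not improve on (2) even when the residual is zero.

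*Proposition 1:* In (6), let $\sigma=0$ and $x^0=(1-\xi_0,0,\xi_0^\kappa)$ with $0<\xi_0<1/2$. For $\tau\le1$ and either direction in (5), PDOM satisfies $\|x^k-x^\star\|\ge c\,k^{-(1-\theta)/(2\theta-1)}$ for some $c>0$ and all $k\ge1$.

*Proof:* See Appendix B. ∎

### B. Algorithm development

We now use only projected gradient steps,

$$z^+\in\operatorname{Proj}_{\mathcal M}(z-t\nabla q(z)),\qquad t>0.\tag{7}$$

The aim is to take a step of order $1/\|r\|$. Such a step amplifies the gradient components belonging to large eigenvalues of $H$, so these must first be removed. Removing one of them disturbs those with still larger eigenvalues, which leads to a nested schedule. Two passes per level suffice, however widely the eigenvalues are spread.

**Algorithm 1: One cycle of nested projected gradient steps**

1. Input: $x\in\mathcal M$ with $r(x)\ne0$, the constant $\Gamma$, and $\varepsilon\in(0,1)$.
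2. Choose $\omega\in\{\Gamma\|r(x)\|\varepsilon^{-2j}:j=1,\dots,N+1\}$ such that $H(x)$ has no eigenvalue in $(\varepsilon\omega,\omega/\varepsilon)$.
3. Let $a_1\ge\dots\ge a_K$ be the eigenvalues of $H(x)$ that are at least $\omega/\varepsilon$.
4. Define lists of step sizes by $W_1=\emptyset$ and
$$W_{i+1}=(W_i,\ 1/a_i,\ W_i,\ 1/a_i,\ W_i).$$
5. Starting from $x$, apply (7) with the step sizes $(W_{K+1},\ 1/\omega,\ W_{K+1})$. Output the last point $x^+$.

Step 2 is possible because the $N+1$ intervals are disjoint and $H(x)$ has at most $N$ nonzero eigenvalues. A cycle has $2\cdot3^K-1<2\cdot3^N$ steps.

*Theorem 2:* Let Assumption 1 hold. There are $\varepsilon_0,C>0$, depending only on $N$, with the following property. Fix $\varepsilon\le\varepsilon_0$, let $x\in\mathcal M$ be sufficiently close to $\bar x$ with $r(x)\neq0$, and put $v=v_\omega(x)$. Then the path of Algorithm 1 has length at most $C\|v\|$, and

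$$\|x^+-(x-v)\|\le C\varepsilon\|v\|,\qquad f(x)-f(x^+)\ge\tfrac\omega2\|v\|^2,\qquad \|g(x^+)\|\le2\omega\|v\|.$$

*Proof:* See Appendix C. ∎

### C. The convergence rate analysis

A sequence that reaches a zero of $f$ is continued as a constant sequence.

*Theorem 3:* Let Assumption 1 hold, and let $f$ have KL exponent $\theta$ at $\bar x$. Fix $\varepsilon\le\varepsilon_0$ and repeat Algorithm 1 from $x^0\in\mathcal M$ sufficiently close to $\bar x$. Let $k$ count individual projections. Then $x^k$ converges to a point $x^\star$ with $f(x^\star)=0$, at the following rates.

1. If $\theta<3/4$, the convergence is R-superlinear.
2. If $\theta=3/4$, then $\|x^k-x^\star\|=O(\varrho^k)$ for some $\varrho<1$.
3. If $\theta>3/4$, then
$$\|x^k-x^\star\|=O\big(k^{-\frac{2(1-\theta)}{4\theta-3}}\big),\qquad \min_{i\le k}f(x^i)=O\big(k^{-\frac2{4\theta-3}}\big).$$

*Proof:* See Appendix D. ∎

The algorithm does not use $\theta$, and parts 2 and 3 match Theorem 1. For example, (2) gives $k^{-1/2}$ at $\theta=3/4$, where the optimal convergence is linear. At $\theta=5/6$ it gives $k^{-1/4}$, where the optimal order is $k^{-1}$.

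The objective may increase inside a cycle. With other directions in the range of $Q$, every step can pass the majorization test.

*Theorem 4:* Let Assumption 1 hold, let $f$ have KL exponent $\theta\ge3/4$ at $\bar x$, and fix $\gamma\in(0,1]$. From every $x^0\in\mathcal M$ sufficiently close to $\bar x$, there is a sequence of steps (4) with $p\in\operatorname{range}Q$, all passing the test, that has the rates in parts 2 and 3 of Theorem 3.

*Proof:* See Appendix E. ∎

These directions come from proximal-point subproblems, so Theorem 4 is an existence result.

## IV. Application to Robust Principal Component Analysis

The RPCA model of [1] has $x=(L,S)$ and

$$q(x)=\tfrac12\|Y-L-S\|_F^2,\qquad h(x)=\iota_{\{\operatorname{rank}\le r_0\}}(L)+\lambda\|S\|_0.$$

A large proximal parameter would erase the support of $S$. We therefore keep that parameter fixed and lengthen only the forward step.

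*Proposition 2:* Suppose $\bar L+\bar S=Y$ and $\operatorname{rank}\bar L=r_0$, and let $q+h$ have KL exponent $\theta$ at $\bar x=(\bar L,\bar S)$. Fix $\tau>0$ with $\sqrt{2\lambda\tau}<|\bar S_{ij}|$ on the support of $\bar S$. From every $x^0$ sufficiently close to $\bar x$, there are $t_k\ge0$ for which

$$x^{k+1}\in\operatorname{prox}_{\tau h}(x^k-t_k\nabla q(x^k))$$

converges to an exact decomposition of $Y$, with the iterate rates of Theorem 3.

*Proof:* Let $\mathcal M=\{\operatorname{rank}L\le r_0,\ \operatorname{supp}S\subseteq\operatorname{supp}\bar S\}$, which is a smooth manifold near $\bar x$. Near $\bar x$, the function $h$ is constant on $\mathcal M$ and larger by at least $\lambda$ off $\mathcal M$. Hence $q+\iota_{\mathcal M}$ has exponent $\theta$.

The choice of $\tau$ gives $\operatorname{prox}_{\tau h}=\operatorname{Proj}_{\mathcal M}$ near $\bar x$. Enlarge $\Gamma$ so that this holds within $2/\Gamma$ of $\bar x$. Take $t_0=0$ to enter $\mathcal M$, and then apply Theorem 3 to $q/2$, which satisfies our normalization. By (12) below, all forward points lie within $2/\Gamma$ of $\bar x$. ∎

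## V. Conclusion

For consistent least squares on a smooth set, long proximal steps move the threshold for linear convergence from $\theta=1/2$ to $\theta=3/4$. No range sequence moves it further, and gradient directions already give the optimal order above it. With a nonzero residual, the classical exponent cannot be improved in the worst case.

Algorithm 1 establishes attainability and is not proposed as a practical method. It needs the spectrum of $H$, and its constants grow rapidly with $N$. We leave open whether the cycles can have polynomial length, and whether gradient directions can attain the optimal order while passing the test at every step.

## Appendix A: Preliminaries of Proofs

*Lemma 1:* Let $\alpha,B>0$, and let positive numbers satisfy $b_k=b_{k+1}+Bb_{k+1}^{1+\alpha}$. Then $b_k\ge(b_0^{-\alpha}+\alpha Bk)^{-1/\alpha}$.

*Proof:* The inequality $(1+u)^{-\alpha}\ge1-\alpha u$ gives $b_{k+1}^{-\alpha}-b_k^{-\alpha}\le\alpha B$. Sum over $k$. ∎

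The next lemma adapts the usual KL argument [2], [3] to steps of order $f^{-1/2}$.

*Lemma 2:* Let Assumption 1 hold, let $f$ have KL exponent $\theta$ at $\bar x$, and put $\vartheta=\max\{\theta,3/4\}$. Suppose that a procedure joins each $z\in\mathcal M$ near $\bar x$ with $f(z)>0$ to some $z^+\in\mathcal M$, by a path of length $L$ satisfying

$$f(z)-f(z^+)\ge c\sqrt{f(z)}\,L^2,\qquad f(z)-f(z^+)\ge c\min\Big\{f(z),\frac{\|g(z^+)\|^2}{\sqrt{f(z)}}\Big\}\tag{8}$$

for a fixed $c>0$. Iterate it from $z^0$ sufficiently close to $\bar x$, and put $f_j=f(z^j)$. Then the total path length after $z^j$ is $O(f_j^{1-\vartheta})$. Moreover, $f_j$ decreases geometrically if $\theta\le3/4$, and $f_j=O(j^{-2/(4\theta-3)})$ otherwise.

*Proof:* The first inequality gives $L=O(f(z)^{1/4})$. Thus the KL inequality applies at $z^+$ when $z$ is close enough to $\bar x$. We may assume $f_j\le1$. Separating the cases $f_{j+1}<f_j/2$ and $f_{j+1}\ge f_j/2$ gives

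$$f_j-f_{j+1}\ge c'f_j^{2\vartheta-1/2}.\tag{9}$$

By (8), (9) and concavity,

$$L_j=O\big((f_j-f_{j+1})f_j^{-\vartheta}\big)=O\big(f_j^{1-\vartheta}-f_{j+1}^{1-\vartheta}\big).$$

These bounds telescope. By induction the path stays in the required neighborhood, and the length claim follows.

If $\vartheta=3/4$, then (9) is a geometric decrease. Otherwise put $\alpha=2\theta-3/2$. While $f_{j+1}>0$, inequality (9) yields $f_{j+1}^{-\alpha}\ge f_j^{-\alpha}+c'\alpha$, which proves the rate. ∎

## Appendix B: Proofs of Theorem 1 and Proposition 1

Use the coordinates $(\xi,\eta,\zeta)=(1-x_1,x_2,x_3)$. On $\mathcal M$ we have $\zeta=|\xi|^\kappa-\eta^2$, and

$$F(\xi,\eta):=f-\tfrac12\sigma^2=\sigma|\xi|^\kappa+(\tfrac12-\sigma)\eta^2+\tfrac12\zeta^2.$$

This is nonnegative and vanishes only at $x^\star$.

**The exponent.** Near $x^\star$, the norms $\|g\|$ and $\|\nabla F\|$ are comparable, and

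$$|\partial_\eta F|=|\eta|\,|1-2(\zeta+\sigma)|\ge|\eta|/4,\qquad |\partial_\xi F|=\kappa|\zeta+\sigma|\,|\xi|^{\kappa-1}.$$

If $\sigma>0$, then $F=O(\eta^2+|\xi|^\kappa)$ and $\|\nabla F\|\ge c(|\eta|+|\xi|^{\kappa-1})$. This gives exponent $1-1/\kappa$.

Now let $\sigma=0$. Where $\eta^2\ge|\xi|^\kappa/2$, we have $F\le\eta^2\le16\|\nabla F\|^2$. Elsewhere, $F=O(\eta^2+|\xi|^{2\kappa})$ and $\|\nabla F\|\ge c(|\eta|+|\xi|^{2\kappa-1})$. This gives exponent $1-1/(2\kappa)$. In both cases, the curve $\eta=0$ rules out a smaller exponent.

**One projection.** Let $(\xi,\eta,\zeta)$ be any projection of a point $(\hat\xi,\hat\eta,\hat\zeta)$ with $\hat\xi>0$, and put $\nu=\zeta-\hat\zeta$. The reflection symmetries of $\mathcal M$ give $\xi\ge0$ and $\eta\hat\eta\ge0$. Stationarity gives

$$\hat\xi=\xi+\nu\kappa\xi^{\kappa-1},\qquad \hat\eta=(1-2\nu)\eta.\tag{10}$$

We claim that $\nu\le1/2$. Move along $\mathcal M$ by fixing $\xi$ and increasing $\eta^2$ by $u>0$, keeping $\eta\hat\eta\ge0$. Then $(\eta-\hat\eta)^2$ increases by at most $u$, while $(\zeta-\hat\zeta)^2$ changes by $-2\nu u+u^2$. Minimality requires $u-2\nu u+u^2\ge0$. Letting $u\to0$ proves the claim, and hence

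$$\hat\xi\le\xi+\tfrac\kappa2\xi^{\kappa-1}.\tag{11}$$

**The sequence.** Define positive numbers by $b_0=\xi_0\in(0,1)$ and $b_k=b_{k+1}+\frac\kappa2b_{k+1}^{\kappa-1}$. They decrease with $k$.

Suppose $\xi_i\ge b_i$ for all $i\le k$. The origin has $\xi=1$, and adding a vector in $\operatorname{range}Q$ does not change $\xi$. The next point to be projected therefore has $\hat\xi\ge b_k$. The right side of (11) is increasing in $\xi$, so $\xi_{k+1}\ge b_{k+1}$.

Thus $\|x^k-x^\star\|\ge b_k$ for all $k$. If $\kappa=2$, then $b_k=2^{-k}b_0$. If $\kappa>2$, Lemma 1 gives $b_k\ge c\,k^{-1/(\kappa-2)}$.

For $\sigma>0$ we have $F\ge\sigma b_k^\kappa$. For $\sigma=0$, the inequality $b_k^\kappa\le\zeta+\eta^2\le\sqrt{2F}+2F$ and the bound $b_k<1$ give $F\ge b_k^{2\kappa}/8$. Expressing $\kappa$ in terms of $\theta$ proves Theorem 1. ∎

**PDOM.** Here $y=0$ and $Q=\operatorname{diag}(0,1,1)$. Every dogleg or PG step with $\tau\le1$ has $(\hat\eta,\hat\zeta)=a(\eta_k,\zeta_k)$ for some $a\in[0,1]$.

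Suppose $\eta_k=0$, so that $\hat\eta=0$ and $\hat\zeta\ge0$. Since $f$ does not increase, the accepted step has $\nu\le\zeta_{k+1}\le\xi_0^\kappa<1/2$. Equation (10) then gives $\eta_{k+1}=0$, so $\nu\le\xi_{k+1}^\kappa$.

By induction, (11) improves to $\hat\xi\le\xi+\kappa\xi^{2\kappa-1}$ at every accepted step. The same comparison and Lemma 1 give $\xi_k\ge c\,k^{-1/(2\kappa-2)}$. Finally, $1/(2\kappa-2)=(1-\theta)/(2\theta-1)$. ∎

## Appendix C: Proof of Theorem 2

In this appendix, constants in $O(\cdot)$ depend only on $N$, and $\varepsilon\le1/12$. Put

$$\beta=\varepsilon\sqrt\omega,\qquad \ell=\beta/\Gamma,\qquad \mathcal U=\{z\in\mathcal M:\|z-x\|\le\ell\}.$$

The choice of $\omega$ gives $\Gamma\|r(x)\|\le\beta^2$. Also $\ell\to0$ as $x\to\bar x$, so we may assume that $\mathcal U$ lies within $1/\Gamma$ of $\bar x$.

For $a\ge\omega$, define

$$\delta(a)=\beta/\sqrt a\le\varepsilon,\qquad B_a=H(x)(H(x)+aI)^{-1}.$$

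The matrices $B_a$ stay fixed throughout the cycle.

*Lemma 3:* Let $z,z'\in\mathcal U$ and $a\ge\omega$.

(i) $a\,v_a(z)=(I-B_a)g(z)+O(\delta(a)\|g(z)\|)$.

(ii) $v_a(z')-v_a(z)=B_a(z'-z)+O(\delta(a)\|z'-z\|)$.

(iii) If $0<t\le1/a$ and $t\|g(z)\|\le\ell$, then

$$\Gamma t\|r(z)\|\le2\beta\sqrt t\le2\varepsilon.\tag{12}$$

Moreover, the displacement $d=z^+-z$ in (7) satisfies $\|d\|\le2t\|g(z)\|$ and

$$d=-tg(z)+O(\delta(a)\,t\|g(z)\|).$$

*Proof:* Write $J=J(z)$, $T=(J^TJ+aI)^{-1}J^T$ and $B=TJ$, with primes for the same objects at $z'$. Put $E=J'-J$, so that $\|E\|\le\Gamma\|z'-z\|$. We have $\|T\|\le1/(2\sqrt a)$ and

$$B'-B=a(J'^TJ'+aI)^{-1}(J'^TE+E^TJ)(J^TJ+aI)^{-1},$$

$$T'-T=(J'^TJ'+aI)^{-1}(aE^T-J'^TEJ^T)(JJ^T+aI)^{-1}.$$

Therefore $\|B'-B\|\le\|E\|/\sqrt a$ and $\|T'-T\|\le2\|E\|/a$. In particular, $\|B-B_a\|\le\delta(a)$. Since $av_a(z)=(I-B)g(z)$, part (i) follows.

Put $u=z-x$. By (3),

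$$r(z)=Ju+w,\qquad w=r(x)+A(I-P_z)u,\qquad \Gamma\|w\|\le2\beta^2.\tag{13}$$

For (ii), let $s=z'-z$ and $w'=A(I-P_{z'})s$, so that $\|w'\|\le2\beta\|s\|$. Then $r(z')=J'(u+s)+w-Eu+w'$. Consequently,

$$v_a(z')-v_a(z)-Bs=(B'-B)(u+s)+(T'-T)w+T'(w'-Eu).$$

Since $\|u\|$ and $\|u+s\|$ are at most $\ell$, each term is $O(\delta(a)\|s\|)$. Replacing $B$ by $B_a$ proves (ii).

For (iii), equation (13) gives

$$\|Ju\|^2=\langle u,g(z)\rangle-\langle Ju,w\rangle\le\ell^2/t+\|Ju\|\,\|w\|.$$

Thus $\|r(z)\|\le\ell/\sqrt t+2\|w\|$. It follows that $\Gamma t\|r(z)\|\le\beta\sqrt t+4\beta^2t$, which proves (12).

Because $z\in\mathcal M$, we have $\|d\|\le2t\|r(z)\|\le4\varepsilon/\Gamma$. Hence (3) applies to $z$ and $z^+$. The optimality condition $P_{z^+}(d+tA^Tr(z))=0$ gives

$$d+tg(z)=(I-P_{z^+})d+t(P_z-P_{z^+})A^Tr(z).$$

The norm of the right side is at most $3\Gamma t\|r(z)\|\,\|d\|\le6\delta(a)\|d\|\le\|d\|/2$. Both remaining claims follow. ∎

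Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $H(x)$, ordered by decreasing eigenvalue. Put $a_{K+1}=\omega$ and $\delta_i=\delta(a_i)$. Let $\Pi_i$ be the orthogonal projector onto $\operatorname{span}\{e_j:j<i\}$.

On the range of $I-\Pi_i$, the eigenvalues of $I-B_{a_i}$ are at least $1/2$. Together with $\|B-B_{a_i}\|\le\varepsilon$ from the preceding proof, this gives

$$\|g(z)\|\le2\|\Pi_ig(z)\|+4a_i\|v_{a_i}(z)\|\qquad(z\in\mathcal U).\tag{14}$$

Define the *cost* of a run of steps (7) as $\sum_k2t_k\|g(z_k)\|$. Consider a run from $z\in\mathcal U$ with all $t_k\le1/\omega$ and cost at most $\ell-\|z-x\|$. By Lemma 3(iii) it stays in $\mathcal U$, and its length is at most its cost.

*Lemma 4:* For $i=1,\dots,K+1$, there is a constant $C_i$, depending only on $i$, with the following property. Let $z\in\mathcal U$ and $D=\|v_{a_i}(z)\|$ satisfy $\|z-x\|+C_iD\le\ell$. Then the run $W_i$ from $z$ has cost at most $C_iD$, and its endpoint $z'$ satisfies

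$$\|\Pi_ig(z')\|\le C_i\delta_ia_iD,\qquad \|g(z')\|\le C_ia_iD.$$

*Proof:* For $i=1$, the run is empty and $\Pi_1=0$, so (14) proves the claim.

Assume the claim for some $i\le K$. Each cost bound below is obtained before the corresponding steps are taken, with a constant depending only on $C_i$. Taking $C_{i+1}$ large enough therefore keeps the whole run in $\mathcal U$ and justifies each use of the induction hypothesis.

Call the list $(1/a_i,W_i)$ a *pass*. We first show that a pass starting with gradient norm $G$ satisfies

$$\text{cost}=O(G/a_i),\qquad \|\Pi_{i+1}g_{\rm end}\|=O(\delta_iG).\tag{15}$$

Initially $\|v_{a_i}\|\le G/a_i$. The first step costs $2G/a_i$, so $\|v_{a_i}\|=O(G/a_i)$ after it, by Lemma 3(ii). The induction hypothesis now gives the cost bound, together with

$$\|\Pi_ig_{\rm end}\|=O(\delta_iG),\qquad \|g_{\rm end}\|=O(G).$$

It remains to control the component along $e_i$. Put $c_k=\langle e_i,v_{a_i}(z_k)\rangle$ along the pass. Since $B_{a_i}e_i=e_i/2$ and $t_k\le1/a_i$, the three parts of Lemma 3 give

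$$c_{k+1}=(1-t_ka_i)c_k+O(\delta_it_k\|g(z_k)\|).$$

The multiplier is zero at the first step and lies in $[0,1]$ afterwards. Hence $c_{\rm end}=O(\delta_iG/a_i)$. Lemma 3(i) then gives $\langle e_i,g_{\rm end}\rangle=O(\delta_iG)$, proving (15).

The list $W_{i+1}$ consists of $W_i$ followed by two passes. Let $D=\|v_{a_{i+1}}(z)\|$. Since $a_i\ge a_{i+1}$, we have $\|v_{a_i}(z)\|\le D$. The initial $W_i$ therefore costs $O(D)$ and ends with gradient norm $O(a_iD)$.

By (15), the first pass costs $O(D)$ and leaves $\|\Pi_{i+1}g\|=O(\delta_ia_iD)$. At that point $\|v_{a_{i+1}}\|=O(D)$ by Lemma 3(ii). Inequality (14) gives

$$\|g\|=O(\delta_ia_iD+a_{i+1}D).$$

The second pass thus costs $O(D)$ and leaves

$$\|\Pi_{i+1}g\|=O(\delta_i^2a_iD+\delta_ia_{i+1}D)=O(\delta_{i+1}a_{i+1}D).$$

Here we used $\delta_i^2a_i=\beta^2=\delta_{i+1}^2a_{i+1}$ and $\delta_i\le\delta_{i+1}\le1$. A final application of Lemma 3(ii) and (14) gives $\|g\|=O(a_{i+1}D)$. ∎

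**The full cycle.** Put $\Pi=\Pi_{K+1}$, $\Pi^\perp=I-\Pi$ and $D=\|v\|$. We have

$$D\le\frac{\|r(x)\|}{2\sqrt\omega}\le\frac{\varepsilon\ell}2.$$

Apply Lemma 4 to the first $W_{K+1}$, Lemma 3 to the middle step, and Lemma 4 to the second $W_{K+1}$. For small $\varepsilon_0$, their hypotheses hold in turn. The total cost is $O(D)$, which proves the length bound. At the end of either list,

$$\|\Pi g\|=O(\varepsilon\omega D),\qquad \|g\|=O(\omega D).\tag{16}$$

The spectral gap gives $B_\omega=\Pi+O(\varepsilon)$. At every point $z$ of the cycle, Lemma 3 therefore yields

$$v_\omega(z)=v+\Pi(z-x)+O(\varepsilon D),\qquad \omega v_\omega(z)=\Pi^\perp g(z)+O(\varepsilon\|g(z)\|).\tag{17}$$

In particular, $\Pi^\perp g(z)=\omega\Pi^\perp v+O(\varepsilon\omega D+\varepsilon\|g(z)\|)$. Combining this with (16), at the end of either list we obtain

$$g=\omega\Pi^\perp v+O(\varepsilon\omega D).\tag{18}$$

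This proves $\|g(x^+)\|\le2\omega D$ for small $\varepsilon_0$.

Every step inside the lists has $t\le\varepsilon/\omega$ and $t\|g\|=O(D)$. Its displacement therefore satisfies $\Pi^\perp d=O(\varepsilon D)$. By (18), the middle step has displacement $-\Pi^\perp v+O(\varepsilon D)$.

With $\Delta=x^+-x$, it follows that $\Pi^\perp\Delta=-\Pi^\perp v+O(\varepsilon D)$. Applying $\Pi$ to (17) at $x^+$ gives $\Pi\Delta=-\Pi v+O(\varepsilon D)$. Hence

$$\Delta=-v+O(\varepsilon D).\tag{19}$$

**The decrease.** Since $q$ is quadratic,

$$f(x)-f(x^+)=-\langle g(x^+),\Delta\rangle-\langle r(x^+),A(I-P_{x^+})\Delta\rangle+\tfrac12\|A\Delta\|^2.$$

By (18) and (19), the first term is $\omega\|\Pi^\perp v\|^2+O(\varepsilon\omega D^2)$.

Inequality (12) at $x^+$ with $t=1/\omega$ gives $\Gamma\|r(x^+)\|\le2\varepsilon\omega$. By (3), the second term is $O(\varepsilon\omega D^2)$.

For the third term, use (3), the bound $\|J(x)\Delta\|^2\ge(\omega/\varepsilon)\|\Pi\Delta\|^2\ge4\omega\|\Pi\Delta\|^2$, and $\Gamma D\le\varepsilon^2\sqrt\omega$. These give

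$$\tfrac12\|A\Delta\|^2\ge\tfrac14\|J(x)\Delta\|^2-\tfrac12\Gamma^2\|\Delta\|^4\ge\omega\|\Pi v\|^2-O(\varepsilon\omega D^2).$$

The sum is at least $(1-O(\varepsilon))\omega D^2$, which is at least $\omega D^2/2$ for small $\varepsilon_0$. ∎

## Appendix D: Proof of Theorem 3

For fixed $\varepsilon$, the ratio $\omega/\sqrt{f(x)}$ lies between two positive constants. Theorem 2 bounds the cycle length by $C\|v\|$ and gives

$$f(x)-f(x^+)\ge\tfrac\omega2\|v\|^2\ge\frac{\|g(x^+)\|^2}{8\omega}.$$

Thus (8) holds. Every cycle has fewer than $2\cdot3^N$ steps, so Lemma 2 proves convergence and parts 2 and 3.

The same display and the KL inequality give $f(x^+)^{2\theta}=O(f(x)^{3/2})$. If $\theta<3/4$, the values at the cycle endpoints therefore converge with order at least $3/(4\theta)>1$. The remaining path length is $O(f^{1/4})$, which proves part 1. ∎

## Appendix E: Proof of Theorem 4

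Let $x\in\mathcal M$ lie within $1/\Gamma$ of $\bar x$, with $0<R:=\|r(x)\|\le1/(8\Gamma)$. Since $r(x)=A(x-\bar x)$, we have $\|\nabla q(x)\|\ge s_AR$, where $s_A$ is the smallest positive singular value of $A$.

For $0<t\le\bar t:=1/(8\Gamma R)$, let $z_t$ minimize $f(z)+\|z-x\|^2/(2t)$. Put

$$d=z_t-x,\qquad p'=-t\nabla q(z_t)\in\operatorname{range}Q.$$

**The point $z_t$ is a projection.** Comparison with $z=x$ gives $\|r(z_t)\|\le R$ and $\|d\|^2\le tR^2$. Hence $\|d\|$ and $\|p'\|$ are at most $1/(8\Gamma)$. By stationarity, $d-p'$ is normal to $\mathcal M$ at $z_t$. Thus (3) gives

$$|\langle d-p',z-z_t\rangle|\le\tfrac14\|z-z_t\|^2\tag{20}$$

for all $z\in\mathcal M$ within $2/\Gamma$ of $\bar x$. For these $z$,

$$\|z-x-p'\|^2-\|z_t-x-p'\|^2\ge\tfrac12\|z-z_t\|^2.$$

Every projection of $x+p'$ lies within $2\|p'\|$ of $x$, so $z_t$ is its unique projection.

Convexity of $q$ and (20) also show that $z_t$ is the unique proximal minimizer. By compactness it depends continuously on $t$, and $z_t\to x$ as $t\to0$. Choose the largest $t\le\bar t$ such that

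$$\|\nabla q(z_t)-\nabla q(x)\|\le\tfrac\gamma4\|\nabla q(x)\|,\tag{21}$$

and take $p=p'/\gamma$.

**The test.** By (21), $p'$ is a descent direction for $q$, and

$$\frac t{\tau_{p'}}=\frac{\langle\nabla q(x),\nabla q(z_t)\rangle}{\|\nabla q(z_t)\|^2}\le\frac1{1-\gamma/4}.$$

Taking $z=x$ in (20) gives $\frac34\|d\|^2\le\langle p',d\rangle\le\frac54\|d\|^2$. Therefore

$$q(x)-m_p(z_t;x)=\frac{\langle p',d\rangle-\frac\gamma2\|d\|^2}{\tau_{p'}}\le\frac{(1-\gamma/4)\langle p',d\rangle}{\tau_{p'}}\le\frac{\langle p',d\rangle}t.$$

On the other hand,

$$q(x)-q(z_t)=\frac{\langle p',d\rangle}t+\tfrac12\|Ad\|^2\ge\frac{3\|d\|^2}{4t}+\tfrac12\|Ad\|^2.\tag{22}$$

Hence the step passes (4).

**The rate.** Since $1/t\ge8\Gamma R$, inequality (22) gives the first condition in (8).

If $t=\bar t$, stationarity gives $\|g(z_t)\|\le\|d\|/t$, so the decrease is at least $\frac34\bar t\,\|g(z_t)\|^2$. If $t<\bar t$, equality holds in (21). Then $\|Ad\|\ge\|Qd\|\ge\gamma s_AR/4$, so the decrease is at least a fixed fraction of $f(x)$. The second condition in (8) holds in both cases, and Lemma 2 completes the proof. ∎
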